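# The Exact Limits of Knowledge Transfer across Many Small Principal Component Analysis Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for principal component analysis (PCA) rests on estimating a subspace that lies in the leading eigenspace of each of $K$ source covariance matrices. For general covariance matrices, existing guarantees require every source to be large enough for its own PCA, and they contain an error term that does not decrease with $K$. We determine the minimax risk, including its constant, when each source has only $n\ll p$ observations in dimension $p$. If $(p/n)^m\log p\ll K\ll (p/n)^{m+1}$ for an integer $m\le n$, the minimax expected principal angle converges to
$$\frac12\arcsin\frac{2\sqrt{1-g}}{g\sinh(m\omega)},\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$
when the argument is below one, and to $\pi/2$ when it is above one. Here $\kappa$ is the condition number of the eigenvalue gap and $g$ is the identifiability gap. An average of unbiased Chebyshev filters attains this limit under fourth moments alone. We also find the exact error floor that remains with arbitrarily many sources. Finally, when each source has at most $r_{\rm p}$ private directions and $n\le p\le n^{1+o(1)}$, we show that consistent estimation is possible if and only if $K\gg(p/n)^{r_{\rm p}+1}$.

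## 1 Introduction

Data on a new problem are often scarce while related datasets are plentiful, and transfer learning aims to exploit the latter. Li et al. (2024) formulated this for PCA. In their framework, the leading eigenspaces of a target study and of $K$ source studies contain a common subspace. Once that subspace is known, the target only has to find its private directions, which is a task with a larger eigenvalue gap. The value of the sources therefore depends on how well the shared subspace can be estimated.

Two estimators are standard. PCA on the pooled data uses all observations, but strong private directions can mislead it. The Grassmannian barycenter averages the leading projectors of the individual studies and avoids this problem, but its guarantee requires each source to be estimable alone. With bounded eigenvalues, that means about $p$ observations per source. This leaves open the case of many small studies, where transfer is most needed. We find the best accuracy that any method can reach there.

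### 1.1 Knowledge transfer framework

Source $k\in[K]$ supplies $n$ independent centered vectors in $\mathbb R^p$ with covariance $\Sigma_k$. Its leading eigenvalues lie in $[b,L]$ and its remaining eigenvalues lie in $[0,a]$, where $0<a<b<L$. The projector $P_k$ onto the leading eigenspace splits into orthogonal shared and private parts, $P_k=P_k^{\rm s}+P_k^{\rm p}$. Following Li et al. (2024), we suppose that
$$\max_k\|P_k^{\rm s}-P^{\rm s}\|\le h,\qquad \Big\|\frac1K\sum_{k}P_k^{\rm p}\Big\|\le 1-g, \tag{1}$$
where $0<g<1$, and $P^{\rm s}$ and all the $P_k^{\rm s}$ are projectors of rank $r_{\rm s}$. The shared subspace need not be spanned by eigenvectors of any $\Sigma_k$. The trailing eigenvalues and eigenvectors may differ between sources.

We estimate $P^{\rm s}$ and measure error by the largest principal angle $\theta(P,P')=\arcsin\|P-P'\|$. The answer is expressed through
$$\kappa=\frac{L-a}{b-a},\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \rho_m(g)=\frac{2\sqrt{1-g}}{g\sinh(m\omega)},$$
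with $\rho_0=\infty$, and
$$\phi_m(g)=\begin{cases}\frac12\arcsin\rho_m(g),&\rho_m(g)<1,\\ \pi/2,&\rho_m(g)\ge 1.\end{cases} \tag{2}$$

### 1.2 Closely related works and our contributions

For bounded ranks and spectra, with effective ranks of order $p$, Li et al. (2024) bound the error of the barycenter by $\sqrt{p/(nK)}+p/n+h$, provided $n\gtrsim p$. Their analysis builds on Fan et al. (2019), where there are no private subspaces.

The barycenter also appears as the AJIVE method (Feng et al., 2018) for the JIVE model of low-rank signals in isotropic noise (Lock et al., 2013). In that model, Yang and Ma (2025) prove optimality for strong signals and ask whether the error that persists as $K\to\infty$ is fundamental. Li and Lyu (2025) bound this error from below for AJIVE itself. Song et al. (2026) obtain minimax rates for two views that are each estimable alone. Yoon et al. (2026) study spiked covariance matrices whose shared directions are eigenvectors. None of these works treats general covariance matrices with individually uninformative sources.

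Several of our tools have precedents. Kong and Valiant (2017, 2018) estimate scalar functionals of one covariance matrix through unbiased estimators of its powers and polynomial approximation. The second paper also has a square-root dependence on a condition number, together with lower bounds. Debiasing by U-statistics is developed in general by Chang and Kuchibhotla (2026). The duality between Chebyshev polynomials and moment matching is used by Wu and Yang (2019), and for Krylov methods by Chewi et al. (2023). The principle that $n$ observations per unit reveal $n$ moments of a population of units underlies Tian et al. (2017).

Our contributions are as follows.

- **The exact risk.** Between the scales $K=(p/n)^m$ and $K=(p/n)^{m+1}$, the minimax risk converges to $\phi_m(g)$. The same limit holds for Gaussian data and for data with four moments. A one-round estimator attains it without knowing the private ranks.
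- **The exact error floor.** Under a fourth-moment condition, the improvement stops at $m=n$. No number of sources brings the risk below $\phi_n(g)$.
- **A sharp threshold for bounded ranks.** When $p/n$ grows subpolynomially, each private direction multiplies the number of sources needed for consistency by $p/n$.

The proofs rest on two main ingredients. One is an exact $\sin 2\theta$ inequality for averages of Chebyshev filters. The other is a representation of the score of a randomly rotated Gaussian model, which lets a single variance inequality prove both the upper and the lower bound, with the roles of $n$ and $p$ exchanged.

### 1.3 Organization and notations

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x\ll y$ for $x/y\to0$. The parameters $a,b,L,g,r_{\rm s}$ and the moment bound $\beta$ below are fixed. Constants $C$ may depend on them, and on $g'$ where it appears, but not on $n,p,K,h$ or, unless it is fixed, $m$. Estimators may be randomized.

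## 2 Methodology

### 2.1 Polynomial filters

When $n\ll p$, the projector $P_k$ cannot be estimated from source $k$. A polynomial of degree $m\le n$ in $\Sigma_k$ can still be estimated without bias, by multiplying independent sample covariance matrices. The variance is of order $(p/n)^m$, and averaging over sources divides it by $K$.

We therefore need a polynomial that is small on $[b,L]$ and large on $[0,a]$. With $T_m$ the Chebyshev polynomial of degree $m\ge1$, take
$$f_m(\lambda)=T_m\Big(\frac{L+b-2\lambda}{L-b}\Big)=\frac12\Big(\frac{4}{L-b}\Big)^m\prod_{j=1}^m(\mu_j-\lambda),$$
where $\mu_1,\dots,\mu_m\in[b,L]$ are the roots. Since $\cosh\omega=(L+b-2a)/(L-b)$,
$$|f_m|\le1\ \text{ on }[b,L],\qquad f_m\ge f_m(a)=\tau_m:=\cosh(m\omega)\ \text{ on }[0,a]. \tag{3}$$
A shared direction receives a small value from every source. By (1), a direction orthogonal to the shared subspace has average weight at least $g$ on eigenvalues where $f_m$ is large. The shared subspace should thus be close to the bottom eigenspace of $\sum_k f_m(\Sigma_k)$.

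### 2.2 The Chebyshev barycenter

Put $\gamma=1+p/n$. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ act on symmetric matrices through their eigenvalues. This truncation, taken from Minsker (2018), protects against heavy tails.

**Algorithm 1** (Chebyshev barycenter of degree $m\le n$).

1. *Local step.* Source $k$ forms the sample covariance matrices $\hat\Sigma_{k,1},\dots,\hat\Sigma_{k,m}$ of disjoint blocks of $\lfloor n/m\rfloor$ observations. It computes
$$\hat F_k=\frac12\Big(\frac4{L-b}\Big)^m\frac1{m!}\sum_{\pi}(\mu_1I-\hat\Sigma_{k,\pi(1)})\cdots(\mu_mI-\hat\Sigma_{k,\pi(m)}),$$
where $\pi$ runs over the permutations of $[m]$.
2. *Barycenter step.* With $\eta=\{\log(2p)/(K\gamma^m)\}^{1/2}$, form $\hat A=(K\eta)^{-1}\sum_k\psi(\eta\hat F_k)$. Let $\hat P^{\rm s}$ project onto the eigenvectors of its $r_{\rm s}$ smallest eigenvalues.
3. *Fine-tuning step* (Li et al., 2024). For a target of rank $r_0$ with sample covariance $\hat\Sigma_0$, let $\hat P_0^{\rm p}$ project onto the leading $r_0-r_{\rm s}$ eigenvectors of $(I-\hat P^{\rm s})\hat\Sigma_0(I-\hat P^{\rm s})$. Return $\hat P_0=\hat P^{\rm s}+\hat P_0^{\rm p}$.

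A recursion over subsets of blocks evaluates the sum over permutations with at most $m2^m$ matrix products. Only degrees $m=O(\log K)$ are used below, so the algorithm runs in polynomial time. For $m=1$ it is pooled PCA, apart from the truncation.

## 3 Statistical Theory

**Assumption 1** (PCA setup). The sources are independent. Source $k$ consists of $n$ i.i.d. centered vectors whose covariance $\Sigma_k$ has spectrum in $[0,a]\cup[b,L]$. For some $\beta\ge3$, each observation $x$ satisfies $\mathbb E\langle x,v\rangle^4\le\beta(v^\top\Sigma_kv)^2$ for all $v$.

**Assumption 2** (Identifiability). Condition (1) holds.

Let $R(n,p,K)=\inf_{\hat P}\sup\mathbb E\,\theta(\hat P,P^{\rm s})$, where the supremum is over all models satisfying Assumptions 1 and 2 with $h=0$. Let $R^{\rm G}\le R$ be the minimax risk over the Gaussian models in this class.

### 3.1 The exact minimax risk

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for all $n,p,K$ and $1\le m\le n$, Algorithm 1 satisfies*
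$$\mathbb E\,\theta(\hat P^{\rm s},P^{\rm s})\le\phi_m(g)+C^m\Big(\sqrt{\frac{\gamma^m\log(2p)}{K}}+h\Big).$$

The proof allows $\gamma$ to be any upper bound on $1+\max_k\operatorname{tr}(\Sigma_k)/(Ln)$, so small effective ranks help as usual.

**Theorem 2** (Lower bound). *Let $g<g'<1$. For all $n,p$, $m\ge0$ and $K\ge C$,*
$$R^{\rm G}(n,p,K)\ge\phi_m(g')\left[1-\Big\{C^{m+1}K\Big(\frac{n+m}{p}\Big)^{m+1}\Big\}^{1/8}-\Big\{\frac{C(m+1)}{p}\Big\}^{1/4}\right].$$
*This holds even if all the $\Sigma_k$ have the same, known, eigenvalues.*

The leading constants agree, which gives our main result.

**Corollary 1** (Exact minimax risk). *Fix $m\ge0$ with $\rho_m(g)\ne1$. If $p\to\infty$, $n\ge m$ and*
$$(p/n)^m\log p\ll K\ll(p/n)^{m+1},$$
*then both $R(n,p,K)$ and $R^{\rm G}(n,p,K)$ converge to $\phi_m(g)$.*

The risk is thus a staircase function of $\log K/\log(p/n)$. It stays at the trivial value $\pi/2$ until $\cosh(m\omega)$ exceeds $(2-g)/g$. It then drops below $\pi/4$ and decays geometrically. Bringing it below a given $\epsilon\le\pi/4$ takes $(p/n)^{m^*}$ sources, up to the factor $\log p$, where $m^*$ is the least integer exceeding
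$$\frac1\omega\operatorname{arsinh}\frac{2\sqrt{1-g}}{g\sin2\epsilon}.$$
For large $\kappa$ and small $\epsilon$, this is about $\frac12\sqrt\kappa\,\log\{2\sqrt{1-g}/(g\epsilon)\}$. In particular, a total sample size $nK\gg p$ is far from sufficient.

For illustration, the toy example of Li et al. (2024) has $(a,b,L)=(1,2,5)$ and $g=1/2$. For the class with these parameters, $\omega=\log3$ and the limits are:

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\phi_m$ | $90^\circ$ | $19.8^\circ$ | $6.1^\circ$ | $2.0^\circ$ | $0.67^\circ$ |

The two theorems also allow $m$ to grow. They then show that the rate $K^{-1/2}$ is unattainable when $p/n$ is a large constant.

**Corollary 2** (Proportional dimensions). *There is a constant $C$ with the following property. Suppose that $p\to\infty$ and $p/n\to\gamma_0$ with $\log\gamma_0>C$, and that $\log\log p\ll\log K\ll n$. Then, for large $p$,*
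$$K^{-\omega/(\log\gamma_0-C)}\le R^{\rm G}\le R\le K^{-\omega/(\log\gamma_0+C)}.$$

### 3.2 Arbitrarily many sources

The restriction $m\le n$ in Theorem 1 is a real barrier.

**Theorem 3** (Error floor). *Let $g<g'<1$.*

*(a) If $\beta\ge n+2$, then $R(n,p,K)\ge\min\{\phi_n(g'),\pi/4\}$ for all $K\ge C$ and $p\ge Cn$. Consequently, for fixed $n$ with $\rho_n(g)<1$,*
$$R(n,p,K)\to\phi_n(g)\quad\text{whenever } p\to\infty\text{ and }K\gg p^n\log p.$$

*(b) For every $\beta>3$ and every $n$, the infimum of $R(n,p,K)$ over $K\ge C$ and $p\ge Cn$ is positive.*

Both lower bounds use sub-Gaussian sources with $n$ private directions. In the general model, an error that does not vanish with $K$ is therefore unavoidable. It is, however, exponentially small in $n$ and free of the dimension, whereas the corresponding term in the bound for the barycenter is $p/n$.

### 3.3 Bounded private ranks

The models behind Theorem 2 have private ranks proportional to $p$. We now turn to bounded ranks, as assumed by Li et al. (2024). Fix $r_{\rm p}\ge0$ and $\sigma\ge1$. Let $R_{r_{\rm p}}$ be the minimax risk over the models in the definition of $R$ that also satisfy $\operatorname{rank}P_k^{\rm p}\le r_{\rm p}$ and $\mathbb E\exp\langle x,v\rangle\le\exp(\sigma^2v^\top\Sigma_kv/2)$ for all $v$.

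**Theorem 4** (Threshold for consistency). *Let $n\to\infty$ with $n\le p\le n^{1+o(1)}$. Then*
$$R_{r_{\rm p}}(n,p,K)\to0\quad\text{if and only if}\quad K\,(n/p)^{r_{\rm p}+1}\to\infty.$$
*The condition is necessary already for Gaussian sources.*

For $r_{\rm p}=0$ this is the familiar condition $nK\gg p$. Sufficiency uses an iterative variant of Algorithm 1, in which each source fits its own filter of degree $r_{\rm p}+1$ (Section S5).

### 3.4 Consequences for the target study

Suppose that the leading $r_0$-dimensional eigenspace of the target covariance $\Sigma_0$, with projector $P_0$, contains the shared subspace. Let $\delta_{\rm p}$ be the gap after the $(r_0-r_{\rm s})$-th eigenvalue of $(I-P^{\rm s})\Sigma_0(I-P^{\rm s})$, with $\delta_{\rm p}=\infty$ if $r_0=r_{\rm s}$.

**Corollary 3** (Target study). *(a) The output of Algorithm 1 satisfies*
$$\|\hat P_0-P_0\|\le\frac{2\|\hat\Sigma_0-\Sigma_0\|}{\delta_{\rm p}}+\Big(1+\frac{4\|\Sigma_0\|}{\delta_{\rm p}}\Big)\theta(\hat P^{\rm s},P^{\rm s}).$$

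*(b) Fix $r_0$. Let the target have $n_0=o(p)$ Gaussian observations, with eigenvalue $b$ on the shared subspace, arbitrarily large private eigenvalues, and eigenvalue $a$ elsewhere. In the setting of Corollary 1, every estimator of $P_0$ based on the target and all sources has maximal expected angle at least $\phi_m(g)-o(1)$.*

So in the regime where transfer enlarges the eigenvalue gap, the target's error is governed by $\phi_m(g)$.

## 4 Discussion

Knowledge transfer across small PCA studies behaves like a Krylov method. Each factor $p/n$ in the number of sources buys one more step, and the number of observations per source caps the number of steps.

Some questions remain. We assume that the spectral intervals are known, possibly after a known rescaling of each source, and that all sources are informative. The exact floor in Theorem 3 uses a kurtosis bound of order $n$, and we do not determine the Gaussian risk for $K\gg(p/n)^{n+1}$. The exponent in Theorem 4 may also change when $p$ is a higher power of $n$.

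---

# Supplementary Material

## S1 Useful Results

The angle $\theta$ is a metric on projectors of a given rank, and $\theta\le\frac\pi2\sin\theta$. We use the theorem of Davis and Kahan (1970) in the following form. If the $r$ smallest, or largest, eigenvalues of a symmetric matrix $A$ are separated from the others by $\delta$, then the corresponding projectors of $A$ and $\hat A$ differ by at most $2\|\hat A-A\|/\delta$. Direct calculation gives
$$\rho_m(g)<1\iff g(\tau_m+1)>2. \tag{4}$$

**Proposition 1** (Minsker, 2018, Theorem 3.1). *Let $Y_1,\dots,Y_K$ be independent symmetric $p\times p$ random matrices with $\|K^{-1}\sum_k\mathbb EY_k^2\|\le s^2$. For $\eta,t>0$,*
$$\mathbb P\Big(\Big\|\frac1K\sum_k\{\eta^{-1}\psi(\eta Y_k)-\mathbb EY_k\}\Big\|\ge t\Big)\le2p\exp(-K\eta t+K\eta^2s^2/2).$$

**Lemma 1** (Variance of unbiased matrix polynomials). *Take $N$ disjoint blocks of $n'$ i.i.d. centered vectors with covariance $\Sigma\preceq LI$ and the moment bound of Assumption 1. Let $Y_1,\dots,Y_N$ be their sample covariance matrices. For $1\le m\le N$ and real $\mu_j$, let $W$ be the average of $(Y_{i_1}-\mu_1I)\cdots(Y_{i_m}-\mu_mI)$ over all tuples of distinct indices. Then $W$ is symmetric, $\mathbb EW=\prod_j(\Sigma-\mu_jI)$, and for an absolute constant $C$,*
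$$\|\mathbb EW^2\|\le\Big(\max_j\|\Sigma-\mu_jI\|+C\sqrt{\frac{\beta L(\operatorname{tr}\Sigma+mL)}{Nn'}}\Big)^{2m}.$$

*Proof.* Put $F(M)=\prod_j(M-\mu_jI)$ and write $F(\Sigma+H)=\sum_{l=0}^mF_l(H,\dots,H)$. Here $F_l$ is a symmetric $l$-linear map, and by polarization it sends symmetric matrices to symmetric matrices. With $E_i=Y_i-\Sigma$, expanding the products gives
$$W=\sum_{l=0}^m\binom Nl^{-1}\sum_{i_1<\dots<i_l}F_l(E_{i_1},\dots,E_{i_l}).$$
This proves the first two claims. The summands are orthogonal, so for a unit vector $v$,
$$\mathbb E\|Wv\|^2=\sum_l\binom Nl^{-1}s_l,\qquad s_l=\mathbb E\|F_l(E_1,\dots,E_l)v\|^2 .$$

Let $G,G'$ be independent centered Gaussian matrices whose entries have the same covariances as those of $E_1$, and put $Z=(G+\mathrm iG')/\sqrt2$. In Wick's formula, only pairings of an entry of $Z$ with an entry of $\bar Z$ contribute. Hence $\mathbb E\|F(\Sigma+tZ)v\|^2=\sum_lt^{2l}\,l!\,s_l$. Since $N(N-1)\cdots(N-l+1)\ge(N/3)^l$, taking $t^2=3/N$ gives
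$$\mathbb E\|Wv\|^2\le\mathbb E\|F(\Sigma+tZ)v\|^2\le\mathbb E\big(\max_j\|\Sigma-\mu_jI\|+t\|Z\|\big)^{2m}.$$

For $y,y'$ in the unit ball,
$$\mathbb E(y^\top Gy-y'^\top Gy')^2\le\frac{\mathbb E\langle x,y-y'\rangle^2\langle x,y+y'\rangle^2}{n'}\le\frac{4\beta L}{n'}\|\Sigma^{1/2}(y-y')\|^2 .$$
The Sudakov–Fernique inequality, applied to $G$ and $-G$, gives $\mathbb E\|G\|\le4\sqrt{\beta L\operatorname{tr}\Sigma/n'}$. Also $\operatorname{Var}(y^\top Gy)\le\beta L^2/n'$, so Gaussian concentration gives $(\mathbb E\|G\|^{2m})^{1/2m}\le\mathbb E\|G\|+CL\sqrt{\beta m/n'}$. Both tools can be found in Vershynin (2018). Minkowski's inequality completes the proof. ∎

## S2 Proof of Theorem 1

**Lemma 2** ($\sin2\theta$ inequality). *Suppose that (1) holds with $h=0$ and that $\rho_m(g)<1$. Let $A=K^{-1}\sum_kf_m(\Sigma_k)$. Its $r_{\rm s}$ smallest eigenvalues are separated from the others by at least $g(\tau_m+1)-2$. Their projector $\bar P$ satisfies $\theta(\bar P,P^{\rm s})\le\phi_m(g)$.*

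*Proof.* Let $\mathcal U$ be the shared subspace. By (3), unit vectors $u\in\mathcal U$ have $u^\top Au\le1$. For a unit vector $v\perp\mathcal U$, condition (1) gives $g_v:=K^{-1}\sum_k\|(I-P_k)v\|^2\ge g$. Hence, by (3) and (4),
$$v^\top Av\ge g_v\tau_m-(1-g_v)\ge g(\tau_m+1)-1>1.$$
The Courant–Fischer theorem gives the separation.

Let $\theta=\theta(\bar P,P^{\rm s})>0$, $s=\sin\theta$ and $c=\cos\theta$. Principal vectors provide unit vectors $\bar u\in\operatorname{ran}\bar P$ and $\bar w\in\ker\bar P$ such that
$$u=c\bar u+s\bar w\in\mathcal U,\qquad v=-s\bar u+c\bar w\perp\mathcal U .$$
Since $\bar u^\top A\bar w=0$, we have $v^\top Av-u^\top Au=\cos2\theta\,(\bar w^\top A\bar w-\bar u^\top A\bar u)$. Both differences are positive, so $\theta<\pi/4$.

Next, $(I-P_k)\bar u=-s(I-P_k)v$ and $(I-P_k)\bar w=c(I-P_k)v$. The identity $\bar u^\top A\bar w=0$ therefore reads
$$\frac{sc}K\sum_kv^\top(I-P_k)f_m(\Sigma_k)v=\frac1K\sum_k\bar u^\top P_kf_m(\Sigma_k)\bar w .$$
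By (3) and the Cauchy–Schwarz inequality,
$$sc\,g_v\tau_m\le\sqrt{(1-g_vs^2)(1-g_vc^2)}.$$
Squaring gives $s^2c^2g_v^2(\tau_m^2-1)\le1-g_v$. That is, $\sin2\theta\le\rho_m(g_v)\le\rho_m(g)$. ∎

We now prove the theorem. Let $m_0$ be the least $m$ with $\rho_m(g)<1$, and fix $g_0<g$ with $\rho_{m_0}(g_0)<1$. The claim is trivial unless $m\ge m_0$ and $3h\le g-g_0$, so we assume both.

Rotating in the principal planes gives orthogonal matrices $O_k$ with $O_kP_k^{\rm s}O_k^\top=P^{\rm s}$ and $\|O_k-I\|\le\sqrt2h$. The matrices $O_k\Sigma_kO_k^\top$ satisfy (1) with $h=0$ and with $g-3h$ in place of $g$. Let $A'$ be the average of their filters. By Lemma 2, $A'$ has an eigenvalue gap of at least $g_0(\tau_{m_0}+1)-2>0$. Its bottom eigenspace is within angle $\phi_m(g-3h)\le\phi_m(g)+Ch$ of $P^{\rm s}$. Moreover, with $A=K^{-1}\sum_kf_m(\Sigma_k)$,
$$\|A'-A\|\le3h\max_{[0,L]}|f_m|\le C^mh.$$

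Lemma 1, with $N=m$ and $Nn'\ge n/2$, gives $\mathbb E\hat F_k=f_m(\Sigma_k)$ and $\|\mathbb E\hat F_k^2\|\le C^m\gamma^m$. Integrating the tail in Proposition 1,
$$\mathbb E\|\hat A-A\|\le\frac{\eta C^m\gamma^m}2+\frac{1+\log(2p)}{K\eta}\le C^m\sqrt{\frac{\gamma^m\log(2p)}K}.$$
The Davis–Kahan theorem for $A'$ and $\hat A$, followed by the triangle inequality, completes the proof. ∎

## S3 Proof of Theorem 2

We first construct small covariance blocks in which the shared direction cannot be located from polynomials of degree $m$. We then bound the information left in higher degrees.

### S3.1 Matched pairs

A *matched pair* of order $m$, angle $\phi\in(0,\pi/2]$ and level $g'$ consists of a core matrix $\Sigma^{\rm c}$ with orthonormal vectors $e,w$, and a decoy matrix $\Sigma^{\rm d}$ with a unit vector $z$. Both matrices are symmetric, have size at most $2m+2$, and have spectrum in $[a/2,a]\cup[b,L]$. Write $P^{\rm c},P^{\rm d}$ for their spectral projectors on $[b,L]$, and put
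$$s=\sin\phi,\quad c=\cos\phi,\quad u=ce+sw,\quad v=-se+cw.$$
We require:

- (M1) $e^\top(\Sigma^{\rm c})^jw=0$ and $w^\top(\Sigma^{\rm c})^jw=z^\top(\Sigma^{\rm d})^jz$ for $0\le j\le m$;
- (M2) $P^{\rm c}u=u$;
- (M3) $\|P^{\rm c}v\|^2\le1-g'$ and $\|P^{\rm d}z\|^2\le1-g'$.

**Lemma 3.** *Let $m\ge0$ and $0<g'<1$. Matched pairs of order $m$ and level $g'$ exist:*

*(a) with $\phi=\frac12\arcsin\rho_m(g')$, if $\rho_m(g')\le1$;*

*(b) with $\phi=\pi/2$, if $\rho_m(g')\ge1$;*

*(c) with some $\phi\in(0,\pi/4)$, $\operatorname{rank}P^{\rm c}=m+1$ and $P^{\rm d}=0$.*

*Proof.* Let $b=\lambda_0<\dots<\lambda_m\le L$ be the extreme points of $f_m$, so that $f_m(\lambda_j)=(-1)^j$. For $m=0$ take $f_0=1$ and $\tau_0=1$. Let $\ell_j$ be the value at $a$ of the $j$-th Lagrange polynomial for these nodes. Then
$$F(a)=\sum_j\ell_jF(\lambda_j)\quad\text{whenever }\deg F\le m. \tag{5}$$
The sign of $\ell_j$ is $(-1)^j$. Taking $F=1$ and $F=f_m$ gives $\sum\ell_j=1$ and $\sum|\ell_j|=\tau:=\tau_m$. In (a) and (b), let $\Sigma^{\rm c}=\Sigma^{\rm d}=\operatorname{diag}(a,\lambda_0,\dots,\lambda_m)$.

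(a) The choice of $\phi$ is equivalent to
$$g'sc\,\tau=\sqrt{(1-g's^2)(1-g'c^2)}. \tag{6}$$
Define
$$e=\Big(-s\sqrt{g'},\ \big(\sqrt{(1-g's^2)|\ell_j|/\tau}\big)_j\Big),\qquad w=\Big(c\sqrt{g'},\ \big((-1)^j\sqrt{(1-g'c^2)|\ell_j|/\tau}\big)_j\Big). \tag{7}$$
These are unit vectors. By (5) and (6), if $\deg F\le m$ then
$$e^\top F(\Sigma^{\rm c})w=g'sc\Big\{\sum_j\ell_jF(\lambda_j)-F(a)\Big\}=0.$$
The first coordinates of $u$ and $v$ are $0$ and $\sqrt{g'}$, which gives (M2) and the first half of (M3).

Let $z$ have first coordinate $\sqrt{g'}$, and let its remaining coordinates satisfy $z_j^2=w_j^2-g's^2\ell_j$. By (5), this gives the rest of (M1) and (M3), provided $z_j^2\ge0$. For that it suffices that $g's^2\tau\le1-g'c^2$. By (6), this is the inequality $s^2(1-g's^2)\le c^2(1-g'c^2)$, whose two sides differ by $(1-g')\cos2\phi\ge0$.

(b) Let $e$ be the first basis vector. Let $w$ have first coordinate $0$ and $w_j^2=2\max(\ell_j,0)/(\tau+1)$. Let $z$ have first coordinate $\sqrt{g'}$ and $z_j^2=w_j^2-g'\ell_j$, which is nonnegative by (4). Then (M1) follows from (5), and (M2) and (M3) are immediate.

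(c) Take distinct $a_0,\dots,a_m\in[a/2,a]$ and $\Sigma^{\rm c}=\operatorname{diag}(a_0,\dots,a_m,\lambda_0,\dots,\lambda_m)$. Redefine $\ell_j$ as the average of the $j$-th Lagrange polynomial over the $a_i$, and put $\tau=\sum|\ell_j|\ge1$. For small $\phi$, let $g''\in(0,1]$ solve (6) in place of $g'$. Then $g''\to1$ as $\phi\to0$.

Define $e,w$ by (7) with $g''$, spreading the first coordinate evenly, in norm, over the $m+1$ coordinates of the $a_i$. As in (a), the conditions on the core hold once $g''\ge g'$. Let $F_i$ be the Lagrange polynomials for the nodes $a_i$. As $\phi\to0$, we have $w^\top F_i(\Sigma^{\rm c})w\to1/(m+1)$. So for small $\phi$ we may take $\Sigma^{\rm d}=\operatorname{diag}(a_0,\dots,a_m)$ and $z_i^2=w^\top F_i(\Sigma^{\rm c})w$. ∎

### S3.2 The information in one source

Rescale so that $a=1$. Given a matched pair, let $\Sigma$ be the direct sum, on $\mathbb R^q$, of the core and $d-1\ge1$ copies of the decoy, with vectors $z_1,\dots,z_{d-1}$. Put
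$$\mathcal W=\operatorname{span}(w,z_1,\dots,z_{d-1}),\qquad\mathcal V=\operatorname{span}(e)\oplus\mathcal W.$$
Let $\Pi$ project onto $\mathcal V$, and let $J=z_1w^\top-wz_1^\top$.

**Lemma 4.** *Let $X$ have $n$ independent rows with law $N(0,\exp(\alpha J)\Sigma\exp(-\alpha J))$. Independently, let $\xi_1,\dots,\xi_N$ be i.i.d. $N(0,I_n)$, with $N\ge m+1$. Put*
$$\mathsf T=(X\Pi,\Gamma),\qquad\Gamma=XX^\top+\sum_l\xi_l\xi_l^\top .$$
*The Fisher information about $\alpha$ in $\mathsf T$ is at most $C^{m+1}n\,\varrho^m(1+\varrho)$, where $\varrho=(n+m)/N$.*

*Proof.* A shift of $\alpha$ rotates $X\Pi$ and leaves $\Gamma$ unchanged, so it suffices to treat $\alpha=0$. The score of $X$ is $\dot\ell=\sum_ix_i^\top\Sigma^{-1}Jx_i$, and the score of $\mathsf T$ is $\mathbb E(\dot\ell\mid\mathsf T)$.

Let $W_j$ be the average of $(\xi_{l_1}\xi_{l_1}^\top-I)\cdots(\xi_{l_j}\xi_{l_j}^\top-I)$ over distinct indices, with $W_0=I$. Put $\Phi=(\Sigma-I)^{m+1}\Sigma^{-1}$ and
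$$S=\operatorname{tr}\{W_mX\Sigma^{-1}J\Phi X^\top\}+\operatorname{tr}\{W_{m+1}X(\Sigma^{-1}-I)J\Phi X^\top\}.$$
We claim that
$$\mathbb E(\dot\ell\mid\mathsf T)=\mathbb E(S\mid\mathsf T). \tag{8}$$

By uniqueness of Laplace transforms, it is enough to show that $\dot\ell$ and $S$ have the same mean $\tilde{\mathbb E}$ under each law tilted by $\exp\{\operatorname{tr}(t^\top X)+\frac12\operatorname{tr}(\Theta\Gamma)\}$, where $t=t\Pi$ and $\Theta$ is small and symmetric. Both $\dot\ell$ and $S$ are invariant under a simultaneous rotation of $\mathbb R^n$, so we may take $\Theta=\operatorname{diag}(\vartheta_i)$. Put $\zeta_i=\vartheta_i/(1-\vartheta_i)$.

Under the tilted law, $X$ and the $\xi_l$ remain independent, and $\tilde{\mathbb E}W_j=\operatorname{diag}(\zeta_i^j)$. Row $x_i$ has law $N(V_it_i,V_i)$, where $V_i=(\Sigma^{-1}-\vartheta_iI)^{-1}$ and $t_i\in\mathcal V$ is the $i$-th row of $t$. If $F_1,F_2$ are functions of $\Sigma$, then $\operatorname{tr}(V_iF_1JF_2)=0$ because $J$ is antisymmetric. Hence
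$$\tilde{\mathbb E}\,x_i^\top F_1JF_2x_i=t_i^\top V_iF_1JF_2V_it_i. \tag{9}$$
Since $V_i\Sigma^{-1}=I+\vartheta_iV_i$ and $V_iJV_i$ is antisymmetric, this gives $\tilde{\mathbb E}\dot\ell=\sum_it_i^\top JV_it_i$.

Taylor expansion of $\lambda/(1-\vartheta_i\lambda)$ at $\lambda=1$, with exact remainder, gives
$$V_i=(\text{a polynomial of degree at most }m\text{ in }\Sigma)+\frac{\zeta_i^m}{1-\vartheta_i}\,\Phi V_i .$$
By (M1), for each $j\le m$ there is a number $\nu_j$ with $\Pi\Sigma^jw=\nu_jw$ and $\Pi\Sigma^jz_1=\nu_jz_1$. Thus $t_i^\top J\Sigma^jt_i=0$, the polynomial contributes nothing, and
$$\tilde{\mathbb E}\dot\ell=\sum_i\frac{\zeta_i^m}{1-\vartheta_i}\,t_i^\top J\Phi V_it_i .$$
On the other hand, $V_i\{\Sigma^{-1}+\zeta_i(\Sigma^{-1}-I)\}=(1-\vartheta_i)^{-1}I$. By (9), $\tilde{\mathbb E}S$ equals the same sum. This proves (8).

By (8), the Fisher information is at most $\mathbb ES^2$. Now $S$ is a sum of four terms $\pm(XF_1z_1)^\top W_j(XF_2w)$, where $j\in\{m,m+1\}$ and $F_1,F_2$ are functions of $\Sigma$ of norm at most $C^{m+1}$. The vectors $XF_1z_1$ and $XF_2w$ are isotropic Gaussian. They are independent of each other, since $z_1$ and $w$ lie in different blocks, and they are independent of $W_j$. Each term therefore has second moment at most $C^{m+1}\mathbb E\|W_j\|_F^2$.

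Finally, apply Lemma 1 in dimension $n$, with $N$ blocks of size one, identity covariance and all $\mu_j=1$. It gives $\mathbb E\|W_j\|_F^2\le n\{C(n+j)/N\}^j$. ∎

### S3.3 Embedding in the model

**Lemma 5.** *Take a matched pair of order $m$, angle $\phi$ and level $g'>g$, and put $B=\lceil2/(g'-g)\rceil$. Suppose that $K\ge B$, $p\ge\max(n,2r_{\rm s})$ and $2\le d\le p/\{8B(m+1)\}$. Identify $\mathcal V$ with a subspace of $\mathbb R^p$, and fix $\mathcal U_0\perp\mathcal V$ of dimension $r_{\rm s}-1$.*

*For each unit vector $y\in\mathcal W$ there is a mixture $\mathbb P_y$ of Gaussian models that satisfy Assumptions 1 and 2 with $h=0$ and have shared subspace $\mathcal U_0\oplus\operatorname{span}(u_y)$, where $u_y=ce+sy$. These mixtures obey*
$$\operatorname{TV}(\mathbb P_y,\mathbb P_{y'})^2\le C^{m+1}Kn\Big(\frac{n+m}p\Big)^m\|y-y'\|^2 .$$
*All sources have the same spectrum, and private rank $\operatorname{rank}P^{\rm c}-1+(d-1)\operatorname{rank}P^{\rm d}$.*

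*Proof.* Let $N=\lfloor p/(4B)\rfloor$. Since $q\le p/(4B)$, there are mutually orthogonal subspaces $\mathcal H_1,\dots,\mathcal H_B$ of dimension $q+N-d-1$, all orthogonal to $\mathcal U_0\oplus\mathcal V$. Divide the sources into $B$ groups of size at most $2K/B$.

For a source in group $j$, start with the covariance that equals $bI$ on $\mathcal U_0$, equals $\Sigma\oplus I_N$ on $\mathcal V\oplus\mathcal H_j$, and equals $I$ elsewhere. Conjugate it by an orthogonal map $O$ of $\mathcal W$ with $Ow=y$. Then conjugate it by a Haar orthogonal map of $\mathcal H_j$, drawn independently for each source.

We check (1) for every realization. By (M2), $u_y$ lies in every leading eigenspace. By (M3) and the block structure, $\|P_k^{\rm p}x\|^2\le(1-g')\|x\|^2$ for $x\in\mathcal V$. Also $P_k^{\rm p}$ vanishes on the complement of $\mathcal V\oplus\mathcal H_j$. For any unit vector $x$, the Minkowski and Cauchy–Schwarz inequalities then give
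$$\Big(\frac1K\sum_k\|P_k^{\rm p}x\|^2\Big)^{1/2}\le\sqrt{1-g'}\,\|\Pi x\|+\sqrt{2/B}\,\|(I-\Pi)x\|\le\sqrt{1-g}. \tag{10}$$

The mixture depends on $O$ only through $y$. Indeed, an orthogonal map of $\mathcal W$ that fixes $w$ extends to a map that mixes the decoy copies and commutes with $\Sigma$. The action of this extension on $\mathcal H_j$ is absorbed by the Haar measure. We may therefore assume that $y=w$ and $y'=\exp(\alpha J)w$, with $0\le\alpha\le\frac\pi2\|y-y'\|$.

After the Haar rotation, the law of the $\mathcal H_j$-part of the data depends only on its $n\times n$ Gram matrix, which is $\Gamma-X\Pi X^\top$. So the data of a source can be simulated from $\mathsf T$ without knowing $\alpha$. Let $\mathcal I$ be the bound in Lemma 4. Integrating the derivative of the root density in $\alpha$ shows that the two laws of one source have squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2\le\alpha^2\mathcal I/4$. This quantity is subadditive over independent sources and dominates $\operatorname{TV}^2$. ∎

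### S3.4 Conclusion of the proof

We may assume that the bracket in Theorem 2 is positive, so that $p\ge C(n+m)$. Use Lemma 3(a) or (b) with $\phi=\phi_m(g')$, and take the largest $d$ allowed in Lemma 5. In an orthonormal basis of $\mathcal W$, let $y$ be uniform on $\{\pm d^{-1/2}\}^d$. Neighbouring vertices give laws within total variation $\delta$, where
$$\delta^2=C^{m+1}K\{(n+m)/p\}^{m+1}.$$

For $i\ne j$, the quantity $d\,\mathbb E|\mathbb E(y_iy_j\mid\text{data})|$ is the total variation distance between the laws of the data given the two signs of $y_iy_j$. Flipping coordinate $i$ shows that it is at most $\delta$. Hence
$$\mathbb E\|\mathbb E(yy^\top\mid\text{data})\|_F^2\le1/d+\delta .$$

Given an estimator $\hat P$, let $\hat\Pi$ project onto the span of $e$ and the range of $\hat P$, and put $x=\|\hat\Pi y\|$. Since $\hat\Pi$ has rank at most $r_{\rm s}+1$,
$$\mathbb Ex^2=\mathbb E\operatorname{tr}\{\hat\Pi\,\mathbb E(yy^\top\mid\text{data})\}\le\{(r_{\rm s}+1)(1/d+\delta)\}^{1/2}.$$
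Moreover,
$$\sin\theta(\hat P,P^{\rm s})\ge\|(I-\hat\Pi)u_y\|=\sin\phi\,\sqrt{1-x^2}\ge\sin\{(1-x)\phi\}.$$
The last step holds because $\sin\{(1-x)\phi\}/\sin\phi$ increases with $\phi$ on $(0,\pi/2]$, and its value at $\pi/2$ is $\cos(\pi x/2)\le\sqrt{1-x^2}$. Therefore $\mathbb E\theta\ge\phi\,(1-\mathbb Ex)$, which gives the theorem. ∎

**Remark.** Taking $d=2$ and comparing $y$ with $-y$ gives a version with bounded ranks. If $m$ is fixed, $\rho_m(g)<1$ and $1\ll K\ll(p/n)^m/n$, then the risk is at least $\phi_m(g)-o(1)$ already with private rank $2m+1$.

## S4 Proof of Theorem 3

(a) Increase $g'$ if necessary so that $\rho_n(g')\le1$, and take the core of Lemma 3(a) with $m=n$. Its angle $\phi$ is the claimed lower bound.

The core has $n+2$ distinct eigenvalues, and no coordinate of $e$ in (7) vanishes. Gram–Schmidt applied to $e,\Sigma^{\rm c}e,\dots,(\Sigma^{\rm c})^{n+1}e$ therefore gives a basis $v_0=e,v_1,\dots,v_{n+1}$ in which $\Sigma^{\rm c}$ is tridiagonal. By (M1), $w$ is orthogonal to $v_0,\dots,v_n$, so we may take $v_{n+1}=w$.

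The Cholesky factor of a tridiagonal matrix is bidiagonal. Thus $\Sigma^{\rm c}=\sum_{j=0}^{n+1}y_jy_j^\top$, where $y_j$ is supported on coordinates $j$ and $j+1$, and $y_{n+1}$ is supported on the last coordinate. Let
$$x=\pm\sqrt{n+2}\;y_{\mathsf j},$$
with an independent fair sign and a uniform index $\mathsf j$. This vector is centered and has covariance $\Sigma^{\rm c}$. For every $v$,
$$\mathbb E\langle x,v\rangle^4=(n+2)\sum_j\langle y_j,v\rangle^4\le(n+2)(v^\top\Sigma^{\rm c}v)^2.$$

Fix $\varsigma\in\{\pm1\}$. For each source, draw independent fair signs $\epsilon_1,\dots,\epsilon_n$, and set $\epsilon_0=1$ and $\epsilon_{n+1}=\varsigma$. The source observes $n$ independent copies of $\operatorname{diag}(\epsilon)x$. Its leading eigenspace contains $ce+\varsigma sw$.

Given $\mathsf j=j\le n$, the law of an observation depends on $\epsilon$ only through $\epsilon_j\epsilon_{j+1}$. Given $\mathsf j=n+1$, it does not depend on $\epsilon$. The $n+1$ products $\epsilon_j\epsilon_{j+1}$ are uniform subject to their product being $\varsigma$, so any $n$ of them are independent fair signs. A sample of size $n$ involves at most $n$ of them. Its law is therefore exactly the same for $\varsigma=1$ and $\varsigma=-1$.

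Embed these sources as in Lemma 5, with $\mathcal V=\operatorname{span}(e,w)$, with each $\mathcal H_j$ of dimension $n$, and without the Haar rotation. Add independent Gaussian coordinates with variance $b$ on $\mathcal U_0$ and variance $a$ elsewhere. This preserves the moment bound because $\beta\ge3$, and (10) gives Assumption 2.

The two values of $\varsigma$ now give the same law for all the data, while their shared subspaces are at angle $2\phi$. The triangle inequality gives $R\ge\phi$. The stated limit follows by letting $g'\downarrow g$ and applying Theorem 1 with $m=n$.

(b) Let $D=\operatorname{diag}(b,\dots,b,a/2)$ have size $n+2$, let $\Lambda$ be the lower bidiagonal matrix of ones, and put $\Sigma^{\rm c}=D+\varepsilon\Lambda\Lambda^\top$. Let $e$ and $w$ be the first and last basis vectors.

For small $\varepsilon$, the spectrum is admissible and has one eigenvalue below $a$. Its eigenvector tends to $w$ as $\varepsilon\to0$. That eigenvector has a nonzero first coordinate, because $\Sigma^{\rm c}$ is tridiagonal with nonzero off-diagonal entries. The line in $\operatorname{span}(e,w)$ orthogonal to it thus makes an angle $\phi\in(0,\pi/4)$ with $e$. So (M2) and the first half of (M3) hold, after changing the sign of $w$ if needed.

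Let $x$ be the sum of an $N(0,D)$ vector and an independent vector built as in (a) from the columns of $\sqrt\varepsilon\Lambda$. For small $\varepsilon$,
$$\mathbb E\langle x,v\rangle^4\le3(v^\top\Sigma^{\rm c}v)^2+16(n+2)\varepsilon^2\|v\|^4\le\beta(v^\top\Sigma^{\rm c}v)^2.$$
The Gaussian summand is invariant under sign changes, so the argument of (a) gives $R\ge\phi>0$. ∎

## S5 Proof of Theorem 4

### S5.1 Necessity

Suppose that $K(n/p)^{r_{\rm p}+1}$ is bounded along a subsequence. Apply Lemma 5 to the pair of Lemma 3(c), with $m=r_{\rm p}$, $g'=(1+g)/2$ and the largest allowed $d$. The private rank is then $r_{\rm p}$. If $K<B$, use $m=0$ instead. In that case there are no private subspaces, so the condition $K\ge B$ is not needed, and $Kn/p\le B$.

Let $y=\sqrt{1-\varepsilon^2}\,w+\varepsilon(d-1)^{-1/2}\sum_i\epsilon_iz_i$, with independent fair signs $\epsilon_i$. For a small constant $\varepsilon$, neighbouring sign patterns give laws within total variation $1/2$. Any estimator $\hat y$ then gets each sign wrong with probability at least $1/4$, so $\mathbb E\|\hat y-y\|^2\ge\varepsilon^2/4$. Since $P^{\rm s}e=c^2e+sc\,y$, a consistent estimator of $P^{\rm s}$ would contradict this bound.

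### S5.2 Sufficiency

Put $m=r_{\rm p}+1$, and let $U$ be an orthonormal basis matrix of the shared subspace. Fix $\varepsilon\in(0,1)$. We construct an estimator with limiting risk $O(\varepsilon)$. Each sample is split into $2T+1$ equal parts, where the constant $T$ is chosen at the end.

*Step 1: initialization.* Let $\hat\Sigma$ be the pooled sample covariance of the first parts, and let $\bar\Sigma=K^{-1}\sum_k\Sigma_k$. Since $p/(nK)\to0$, Bernstein's inequality and a net argument give $\|\hat\Sigma-\bar\Sigma\|\to0$ in probability, uniformly over the class.

We have $\bar\Sigma\preceq aI+(L-a)K^{-1}\sum_kP_k$, and the last average has trace at most $r_{\rm s}+r_{\rm p}$. So with $d=\lceil2\kappa(r_{\rm s}+r_{\rm p})\rceil$, the $(d+1)$-th eigenvalue of $\bar\Sigma$ is at most $(a+b)/2$. Let $V$ contain the leading $d$ eigenvectors of $\hat\Sigma$. Every shared unit vector $u$ satisfies
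$$b\le u^\top\bar\Sigma u\le(a+b)/2+L\|V^\top u\|^2+o_p(1).$$
Thus the least singular value $\sigma_{\min}(V^\top U)$ is bounded away from zero with probability tending to one.

Put $E_0=V\Omega$, where $\Omega$ is a uniformly random $d\times r_{\rm s}$ orthonormal frame. For some $c_0=c_0(\varepsilon)\in(0,1)$, we have $\sigma_{\min}(U^\top E_0)\ge2c_0$ with probability at least $1-\varepsilon-o(1)$. Call a $p\times r_{\rm s}$ matrix $E$ *admissible* if $\|E\|_F\le3\sqrt{r_{\rm s}}$ and $\sigma_{\min}(U^\top E)\ge c_0$.

*Step 2: a filter of degree $m$ that removes the leading part.* Let $\mathcal Q$ be the set of polynomials $Q(\lambda)=\sum_{j\le m}\lambda^jQ_j$ with symmetric $r_{\rm s}\times r_{\rm s}$ coefficients, such that $\|Q_j\|\le C_0$ and $Q(\lambda)\succeq I$ on $[0,a]$. Put
$$D_k(Q)=\sum_j\Sigma_k^jEQ_j.$$
We claim that, for a suitable $C_0=C_0(c_0)$, every admissible $E$ and every $k$ admit a $Q\in\mathcal Q$ with $P_kD_k(Q)=0$.

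Write $P_kE=FM$, where $F$ has orthonormal columns. The singular values of $M$ lie in $[c_0,3\sqrt{r_{\rm s}}]$. Let $S$ be the restriction of $\Sigma_k$ to the range of $P_k$, partitioned along the range of $F$ and its complement. The block $S_{22}$ has size at most $r_{\rm p}$. Define
$$Q^\circ(\lambda)=\det(S_{22}-\lambda)(S_{11}-\lambda)-S_{12}\operatorname{adj}(S_{22}-\lambda)S_{21},\qquad N(\lambda)=\begin{pmatrix}\det(S_{22}-\lambda)I\\-\operatorname{adj}(S_{22}-\lambda)S_{21}\end{pmatrix}.$$
Then $FQ^\circ(\lambda)=(S-\lambda)N(\lambda)$. Comparing coefficients gives $FQ_j^\circ=SN_j-N_{j-1}$, so $\sum_jS^jFQ^\circ_j=0$ by telescoping.

For $\lambda\le a$, the matrix $Q^\circ(\lambda)$ is $\det(S_{22}-\lambda)$ times a Schur complement of $S-\lambda\succeq(b-a)I$. It is therefore bounded below by a positive constant. A constant multiple of $M^{-1}Q^\circ M^{-\top}$ proves the claim.

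*Step 3: fitting the filter.* Fix an admissible $E$ and a number $\eta>0$. The criterion $\|P_kD_k(Q)\|_F^2$ is a quadratic form in $Q$ whose coefficients are entries of $E^\top P_k\Sigma_k^lE$, for $l\le2m$. The function $\lambda^l1\{\lambda\ge b\}$ is a uniform limit of polynomials on $[0,a]\cup[b,L]$. So it suffices to estimate $E^\top\Sigma_k^jE$ for $j$ up to a constant depending on $\eta$.

On a fresh part of the sample, use $E^\top Y_1\cdots Y_jE$, where the $Y_i$ are sample covariance matrices of disjoint blocks. Assumption 1 gives $\mathbb E\|Y_iy\|^2\le C\gamma\|y\|^2$ and $\operatorname{Var}(v^\top Y_iy)\le C\|v\|^2\|y\|^2/n$. Since
$$Y_1\cdots Y_j-\Sigma_k^j=\sum_{i=1}^j\Sigma_k^{i-1}(Y_i-\Sigma_k)Y_{i+1}\cdots Y_j,$$
the mean squared error is $O(\gamma^{j-1}/n)$. This tends to zero because $\gamma=n^{o(1)}$. Minimizing the estimated criterion over $\mathcal Q$ therefore gives $\hat Q_k$ with $\mathbb E\|P_kD_k(\hat Q_k)\|_F\le\eta$ for large $n$, uniformly in $k$ and $E$.

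*Step 4: one update.* On another fresh part, estimate $K^{-1}\sum_kD_k(\hat Q_k)$ by replacing each $\Sigma_k^j$ with a product of $j$ block covariance matrices. Call the result $\hat D$. It is conditionally unbiased, with mean squared Frobenius error $O(\gamma^m/K)\to0$. Hence, for large $n$,
$$\mathbb E\|\hat D-D\|_F\le2\eta,\qquad D=\frac1K\sum_k(I-P_k)D_k(\hat Q_k).$$

Put $\Delta^2=K^{-1}\sum_k\|(I-P_k)E\|_F^2$, which is at least $g\|(I-P^{\rm s})E\|_F^2$ by (1). Expanding in the trailing eigenvectors of each $\Sigma_k$ gives, for a constant $C_1=C_1(C_0)\ge1$,
$$P^{\rm s}D=0,\qquad\operatorname{tr}(E^\top D)\ge\Delta^2,\qquad\|D\|_F\le C_1\Delta .$$
So the update $E\mapsto E-C_1^{-2}D$ leaves $P^{\rm s}E$ unchanged and multiplies $\|(I-P^{\rm s})E\|_F^2$ by at most $1-g/C_1^2$.

*Step 5: iteration.* Choose $T$ with $(1-g/C_1^2)^{T/2}\sqrt{r_{\rm s}}\le\varepsilon c_0$, and put $\eta=\varepsilon^2c_0/(2T^2)$. Starting from $E_0$, run $T$ updates $E\mapsto E-C_1^{-2}\hat D$.

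By Markov's inequality, outside an event of probability $\varepsilon$, every update made from an admissible iterate has $\|\hat D-D\|_F\le\varepsilon c_0/T$. If the initialization also succeeds, induction shows that all iterates are admissible and that $\|(I-P^{\rm s})E_T\|_F\le2\varepsilon c_0$. The column space of $E_T$ then makes an angle of at most $2\varepsilon$ with the shared subspace. The limiting risk is at most $(2+\pi)\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## S6 Proofs of the Corollaries

**Corollary 1.** The upper bound is Theorem 1, and is trivial for $m=0$. Theorem 2 gives $\liminf R^{\rm G}\ge\phi_m(g')$ for every $g'>g$. The function $\phi_m$ is continuous at $g$ because $\rho_m(g)\ne1$. ∎

**Corollary 2.** For fixed $g'<1$, $\phi_m(g')$ is of exact order $\exp(-m\omega)$ as $m\to\infty$. Let $C_1$ be a large constant.

In Theorem 1, take $m=\lfloor\log K/(\log\gamma_0+C_1)\rfloor$. Eventually $\log\log(2p)\le m\le n$, and the stochastic term is at most $\exp(-m\omega)$.

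In Theorem 2, take $g'=(1+g)/2$ and $m=\lceil\log K/(\log\gamma_0-C_1)\rceil$. Then $m=o(n)$ and the bracket tends to one. The claim follows with $C=C_1+1$. ∎

**Corollary 3.** (a) The matrices $(I-\hat P^{\rm s})\hat\Sigma_0(I-\hat P^{\rm s})$ and $(I-P^{\rm s})\Sigma_0(I-P^{\rm s})$ differ by at most $\|\hat\Sigma_0-\Sigma_0\|+2\|\Sigma_0\|\|\hat P^{\rm s}-P^{\rm s}\|$. Apply the Davis–Kahan theorem and add the error of $\hat P^{\rm s}$.

(b) In Section S3.4, add a target whose private subspace is fixed and orthogonal to $\mathcal U_0\oplus\mathcal V$. Flipping one coordinate of $y$ changes the law of the target sample by $O(n_0/d)=o(1)$ in Kullback–Leibler divergence, whatever the private eigenvalues. So we still have $\delta\to0$. Since $u_y$ lies in the range of $P_0$, the rest of the argument applies with $r_0$ in place of $r_{\rm s}$. ∎
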